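# Facets of the Stable-Set Polytope and the Chromatic Number

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If the stable-set polytope of a graph is described by its clique inequalities, then the chromatic number of the graph equals its clique number. We prove that a bound on the chromatic number survives under a far weaker assumption. If no facet of the stable-set polytope has more than $K$ distinct nonzero coefficients, whatever their size, then the chromatic number is bounded by a function of $K$ and the clique number. In particular, the chromatic number of a rank-perfect graph is bounded by a function of its clique number. We do not estimate these functions.

## 1. INTRODUCTION

What does a simple linear description of its stable sets reveal about a graph? Must the graph resemble a perfect graph? Or can it have no triangles and still need arbitrarily many colors? We shall show that it cannot, even under a generous interpretation of the word "simple".

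Let $G$ be a graph with vertex set $V$. Its *stable-set polytope* is the convex hull of the incidence vectors of its stable sets. By a *facet of $G$* we shall mean an inequality $\mathbf a^T\mathbf x\le b$ with $b>0$ that defines a facet of this polytope; the remaining facets are defined by the inequalities $x_v\ge 0$. Let $\alpha(S)$ denote the largest size of a stable subset of $S$. The polytope satisfies

$$
\begin{aligned}
\mathbf x(S)&\le\alpha(S)&&\text{for all subsets }S\text{ of }V,\\
x_v&\ge0&&\text{for all }v\text{ in }V.
\end{aligned}\tag{1.1}
$$

Following Wagler (2002), we call $G$ *rank-perfect* if (1.1) describes the polytope completely. Perfect graphs are rank-perfect (see Chvátal, 1975), and so are line graphs (Edmonds, 1965) and antiwebs (Wagler, 2004).

Chvátal, Cook, and Hartmann (1989) studied the number of rounds of cutting planes that separate various relaxations from the stable-set polytope. For the relaxation by clique inequalities, their Theorem 3.2 uses graphs that have no large stable sets although their small subgraphs are easy to color. For (1.1), their Theorem 3.7 uses graphs of a quite different kind. By joining $m$ odd cycles of different lengths, they obtain a facet with $m$ distinct large coefficients, along with cliques of size $2m$. We prove that facets with many distinct coefficients occur in *every* graph whose chromatic number is large enough compared to its clique number.

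**THEOREM 1.1.** *For all positive integers $K$ and $\omega$ there is an integer $N$ with the following property. Every graph with clique number at most $\omega$ and chromatic number greater than $N$ has a facet with more than $K$ distinct nonzero coefficients.*

A system that describes the stable-set polytope must include a positive multiple of each facet. Hence we have the following corollary.

**COROLLARY 1.2.** *If the stable-set polytope of $G$ is described by a system $\mathbf A\mathbf x\le\mathbf b$ in which the entries of $\mathbf A$ are integers of absolute value at most $K$, then the chromatic number of $G$ is bounded by a function of $K$ and the clique number. In particular, the chromatic number of a rank-perfect graph is bounded by a function of its clique number.*

The closest earlier result concerns the *h-perfect* graphs, those rank-perfect graphs for which the sets $S$ in (1.1) can be restricted to cliques and odd holes. Answering a question of Shepherd, Chudnovsky, Cook, Davies, Oum, and Tan (2024) proved that an h-perfect graph with clique number $\omega$ can be colored with $\omega+199050$ colors. Novaković and Weltge (2026) lowered the bound to $\omega+127$. These arguments exploit the particular form of the inequalities, both to exclude odd wheels and to find stable sets that meet all the shortest odd cycles. Theorem 1.1 assumes nothing about the supports of the inequalities, their right-hand sides, or the size of their coefficients. On the other hand, we obtain no explicit value of $N$.

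We shall exhibit two sources of facets with many coefficients: *nests of stars* in graphs whose neighborhoods have bounded chromatic number (Theorem 3.1), and *double wheels* (Theorem 4.1). Then we shall show that one of the two is unavoidable. The main step is Theorem 5.1: if all balls of radius two have bounded chromatic number, then large chromatic number forces an induced double wheel.

Classifying graphs by the chromatic numbers of their balls is a technique of Scott (1997) and of Chudnovsky, Scott, and Seymour (2021). A recent preprint (arXiv:2612.40211) settles a related conjecture of Scott and Seymour on induced subdivisions. That conjecture allows the subdivision to be bipartite, in which case its facets are trivial. We need to control parity, and we do not use the preprint.

Our graphs are finite and simple. We identify a set $S$ of vertices with the subgraph $G[S]$ that it induces, and we write $\chi(S)$ for its chromatic number. We let $N(v)$ denote the set of neighbors of $v$, and $N(S)$ the set of vertices with a neighbor in $S$. Two sets are *anticomplete* if they are disjoint and no edge joins them. Distances are measured in $G$ unless we say otherwise. A *ball of radius $\rho$* consists of all vertices within distance $\rho$ of some vertex. As usual, $\mathbf x(S)$ stands for $\sum(x_v:v\in S)$. A stable set $S$ is *tight* for $\mathbf a^T\mathbf x\le b$ if $\mathbf a(S)=b$.

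## 2. TWO LEMMAS

Both lemmas of this section are well known. The first goes back to Padberg (1973) and Nemhauser and Trotter (1974).

**LEMMA 2.1.** *Every facet of an induced subgraph of $G$ extends, with its coefficients unchanged, to a facet of $G$.*

*Proof.* Add the missing vertices one at a time. Give each new vertex $v$ the coefficient $b-\max\mathbf a(S)$, where $S$ runs through the old stable sets that avoid $N(v)$. The inequality stays valid and gains a tight set that includes $v$. ∎

**LEMMA 2.2.** *If $\mathbf a^T\mathbf x\le b$ is a facet, then $\mathbf a\ge\mathbf 0$. If $yz$ is an edge and the facet is not a multiple of $x_y+x_z\le1$, then $a_y\le\mathbf a(N(y)-\{z\})$.*

*Proof.* Each vertex belongs to a tight set, and deleting it from this set shows that its coefficient is nonnegative. Under the second assumption, some tight set includes neither $y$ nor $z$. Insert $y$ into this set and delete the neighbors of $y$. ∎

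## 3. NESTS OF STARS

A *star over* a set $H$ of vertices consists of a vertex $c$ and a stable set $X$ of its neighbors, all outside $H$, such that every vertex of $H$ has a neighbor in $X$ and none is adjacent to $c$. A *nest of length $n$* consists of a vertex $c_0$ and stars $(c_1,X_1),\dots,(c_n,X_n)$, each of them a star over the set made up of $c_0$ and all the preceding stars.

**THEOREM 3.1.** *For all $K$ and $\tau$ there is an $n$ with the following property. If $G$ contains a nest of length $n$, and if $\chi(N(v))\le\tau$ for all $v$, then $G$ has a facet with more than $K$ distinct nonzero coefficients.*

We begin with a way of lifting facets, akin to the procedures of Wolsey (1976).

**LEMMA 3.2.** *Let $\mathbf a^T\mathbf x\le b$ be a facet of $H$, and let $(c,X)$ be a star over $H$. Then $H\cup X\cup\{c\}$ has a facet*

$$
\mathbf a^T\mathbf x+\sum_{v\in X}t_vx_v+\gamma x_c\le b+\gamma\tag{3.1}
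$$

*such that $\mathbf t(X)=b+\gamma$.*

*Proof.* For each subset $S$ of $X$, let $g(S)$ be the largest $\mathbf a$-weight of a stable subset of $H-N(S)$. Thus $g(S)\le b$ and $g(X)=0$. Inequality (3.1) is valid if and only if

$$
\mathbf t(S)+g(S)\le b+\gamma\qquad\text{for all subsets }S\text{ of }X.\tag{3.2}
$$

The polyhedron of solutions $(\mathbf t,\gamma)$ of (3.2) contains no line. It has a point at which the constraint with $S=X$ holds with equality: take $t_v=b$ for all $v$ and $\gamma=(|X|-1)b$. Hence it has a vertex with this property.

At this vertex, equality holds for $|X|+1$ sets $S$ with affinely independent incidence vectors. They extend to $|X|+1$ tight sets of (3.1) that avoid $c$. Adding $c$ to tight sets of the original facet gives $|H|$ affinely independent tight sets of (3.1) that avoid $X$. Examining first the coordinate $c$ and then the coordinates in $X$, we see that these $|H|+|X|+1$ sets together are affinely independent. ∎

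We also need a theorem of Alon (1996). For every $\tau$ there is a positive $\varepsilon$ such that every graph with $\nu$ vertices, average degree $d\ge1$, and $\tau$-colorable neighborhoods has a stable set of size at least $\varepsilon(\nu/d)\ln d$. The stability number $\alpha$ of a graph with $\tau$-colorable neighborhoods is also at least $d/\tau$ and at least $\nu/(d+1)$. So if $\alpha=O(\sqrt\nu)$, then $d$ has order $\sqrt\nu$, and Alon's bound gives a contradiction for large $\nu$. Hence, for such graphs and fixed $\tau$,

$$
\alpha/\sqrt\nu\to\infty\qquad\text{as }\nu\to\infty.\tag{3.3}
$$

*Proof of Theorem 3.1.* Let $H_i$ consist of $c_0$ and the first $i$ stars. Shrinking $X_1,X_2,\dots$ in turn, we may assume that $|X_i|\le|H_{i-1}|$, and so $|H_i|<2^{i+1}$. Start with the facet $x_{c_0}\le1$ of $H_0$ and apply Lemma 3.2 repeatedly. Let $b_i$ be the right-hand side of the resulting facet of $H_i$.

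By Lemma 2.1, it suffices to prove the following. For each $p$ there is a $q$, depending only on $p$ and $\tau$, such that the facet of $H_q$ has a nonzero coefficient different from all the coefficients of the facet of $H_p$.

Suppose that the facet of $H_q$ has no such coefficient. There are only finitely many possibilities for the facet of $H_p$. Hence all nonzero coefficients of the facet of $H_q$ lie between $1/\Delta$ and $\Delta$, where $\Delta$ depends only on $p$. Let the vertices with nonzero coefficients induce a graph with $\nu$ vertices and stability number $\alpha$. Since the coefficients on $X_i$ sum to $b_i$, we have

$$
\nu\ge q\qquad\text{and}\qquad b_0+b_1+\dots+b_q\le\Delta\nu .
$$

Since $b_i-b_{i-1}$ is the coefficient of $c_i$, we have

$$
b_q^2=1+\sum_{i=1}^q(b_i-b_{i-1})(b_i+b_{i-1})\le2\Delta\sum_{i=0}^qb_i\le2\Delta^2\nu .
$$

Therefore $\alpha\le\Delta b_q\le2\Delta^2\sqrt\nu$. By (3.3), $q$ is bounded in terms of $p$ and $\tau$. ∎

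## 4. DOUBLE WHEELS

For $k\ge2$, let $W_k$ be the graph that consists of

1. a cycle $r_1r_2\cdots r_{2k}\,u\,v\,w\,r_1$,
2. two paths $p_1p_2\cdots p_{k+1}$ and $q_1q_2\cdots q_k$,
3. the edges $p_ir_{2i-1}$ and $q_ir_{2i}$ for $i=1,\dots,k$,
4. the edges $p_{k+1}u$, $p_{k+1}v$, and $q_kw$.

All its vertices have degree two or three. The two edges $uv$ and $p_kp_{k+1}$ will be called *twisted*. A *double wheel of order $k$* is obtained by replacing each edge of $W_k$ by a path of length at least two, called its *thread*, in such a way that a cycle is odd if and only if it uses exactly one twisted thread.

**THEOREM 4.1.** *Every double wheel of order $k$ has a facet with at least $k/2$ distinct nonzero coefficients.*

*Proof.* First we translate the problem to $W_k$. Let $\ell_h$ be the length of the thread of an edge $h$. By assumption, there are numbers $\kappa_y\in\{0,1\}$ such that $\ell_{yz}+\kappa_y+\kappa_z$ is odd if and only if $yz$ is twisted.

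A *state* is a zero-one function $s$ on the vertices of $W_k$. The state of a stable set with incidence vector $\mathbf x$ is defined by $s(y)\equiv x_y+\kappa_y\pmod2$. An untwisted edge is *frustrated* if its ends have different values, and a twisted edge is frustrated if they have equal values. Let $\phi_h(s)$ be $1$ if $h$ is frustrated and $0$ otherwise.

Among stable sets with state $s$, the largest number of interior vertices of the thread of $h=yz$ is

$$
\tfrac12\bigl(\ell_h-x_y-x_z-\phi_h(s)\bigr).
$$

Suppose that, for each $h$, all interior vertices of the thread have the same nonnegative weight $J_h$. Then the largest weight of a stable set with state $s$ is $-\frac12E(s)$, where

$$
E(s)=\sum_hJ_h\phi_h(s)+(\text{an affine function of }s).\tag{4.1}
$$

Conversely, every function (4.1) with nonnegative $J_h$ arises in this way, up to an additive constant, from suitable real weights on the vertices of $W_k$.

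Next we construct a valid inequality. Call a state *admissible* if it satisfies the following conditions.

(a) No edge of the two paths is frustrated, and neither is $r_{2k}u$ or $vw$.

(b) We have $s(p_i)\le s(r_{2i-1})$ and $s(r_{2i})\le s(q_i)$ for $i=1,\dots,k$. In addition,
$$s(u)\le s(p_{k+1}),\quad s(v)\le s(p_{k+1}),\quad s(w)\le s(q_k),\quad s(u)+s(v)\le1.$$

(c) Each of the cycles $uvp_{k+1}$ and $r_{2k}uvwq_k$ has exactly one frustrated edge.

Each of these conditions says that a nonnegative integer-valued function of the form (4.1) vanishes. For (b), note that the forbidden pair of values frustrates an edge $h$, and its indicator is $\frac12\phi_h$ plus an affine function. For (c), note that each of the two cycles always has an odd number of frustrated edges.

In an admissible state, $s(p_{k+1})=s(q_k)=s(u)+s(v)$. Hence there are two kinds of admissible states.

* If $s(u)+s(v)=0$, then $p_1,\dots,p_k$ and $r_1,r_3,\dots,r_{2k-1}$ have value $1$, and all other vertices have value $0$. Call this state $s^*$.
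* If $s(u)+s(v)=1$, then $p_1,\dots,p_k$ have value $0$, and $p_{k+1},q_1,\dots,q_k$ have value $1$. The values on $r_1,\dots,r_{2k}$ are arbitrary, with $s(u)=s(r_{2k})$ and $s(v)=s(w)=1-s(r_{2k})$. Call these states *free*.

Call the $2k$ edges of the path $wr_1r_2\cdots r_{2k}$ *soft*. The state $s^*$ frustrates all of them, and a free state frustrates an odd number. Let $E_0(s)$ be the number of frustrated soft edges, plus $(2k-1)s(q_1)$, plus $2k+1$ times the sum of the functions that express (a), (b), and (c). The minimum of $E_0$ is $2k$. It is attained by $s^*$ and by the free states with exactly one frustrated soft edge; call these states *optimal*.

The weights that correspond to $E_0$ give a valid inequality whose tight sets are the heaviest stable sets. Write this inequality as a positive combination of facets and nonnegativity constraints. One of these facets, say $\mathbf a^T\mathbf x\le b$, has a positive coefficient in the interior of a soft thread. All the heaviest stable sets are tight for it.

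This facet is not a multiple of an edge inequality. Indeed, the edge would have to lie on that soft thread. Both ways of frustrating a soft edge occur in optimal states. Hence, for each edge of the thread, some heaviest stable set misses both its ends and alternates along the rest of the thread.

Now Lemma 2.2 applies to every edge. It shows that $\mathbf a$ has a constant value $J_h$ on the interior of each thread. It also shows that, for each end $y$ of $h$,

$$
J_h\le a_y\le\sum(J_{h'}:y\in h',\ h'\ne h).\tag{4.2}
$$

Let $E$ be the function (4.1) defined by $\mathbf a$. Every optimal state minimizes $E$.

On free states, $E(s)$ equals $\sum(J_h\phi_h(s):h\text{ soft})$ plus an affine function $g$ of $s(r_1),\dots,s(r_{2k})$. Complementing these $2k$ values in an optimal free state gives another optimal free state, with the same frustrated soft edge. So $g$ equals $g(\frac12,\dots,\frac12)$ on all optimal free states. It follows that $J_h$ has the same value $\lambda$ on all soft edges, and $\lambda>0$.

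For $0\le i<2k$, let $s_i$ be the free state in which $s(r_j)=1$ if and only if $j\le i$. These states are optimal, and so $g$ does not depend on $s(r_1),\dots,s(r_{2k-1})$.

Write $Z=\{p_1,\dots,p_k,r_1,r_3,\dots,r_{2k-1}\}$. Let $f(\xi,\eta)$ be the sum of the terms of $E$ that involve only vertices of $Z$, evaluated with all $s(p_i)=\xi$ and all $s(r_{2i-1})=\eta$. We have just shown that $f(0,0)=f(0,1)$. Write $J_i$ for $J_{p_ip_{i+1}}$. Changing all the values on $Z$ to $0$ in $s^*$, we find that

$$
f(0,0)-f(1,1)+J_k-2k\lambda\ge0 .
$$

Changing the values of $p_1,\dots,p_k$ to $1$ in $s_{2k-1}$, we find that

$$
f(1,1)-f(0,1)+J_k\ge0 .
$$

Hence $J_k\ge k\lambda$. On the other hand, (4.2) applied at $r_{2i-1}$ and at $p_i$ gives $J_1\le2\lambda$ and $J_i\le J_{i-1}+2\lambda$. So the sequence $J_1,\dots,J_k$ takes at least $k/2$ distinct positive values. ∎

## 5. BALLS OF BOUNDED CHROMATIC NUMBER

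This section and the next two are devoted to the following theorem.

**THEOREM 5.1.** *For all $k\ge2$ and $\sigma$ there is an $N$ with the following property. If $\chi(G)>N$ and every ball of radius two in $G$ has chromatic number at most $\sigma$, then $G$ contains a double wheel of order $k$ as an induced subgraph.*

Fix $k$, and suppose that the theorem fails. Then there is an infinite sequence of graphs, none with an induced double wheel of order $k$, whose chromatic numbers tend to infinity while those of their balls of radius two stay bounded. Their clique numbers are bounded as well. Let $\omega$ be the least bound on the clique number attained by any such sequence, and call such a sequence *bad* if its clique numbers are at most $\omega$.

We shall treat all the graphs of a bad sequence at once, writing $G$ for a typical one. A *constant* is a number that does not depend on the choice of $G$. A set of vertices, chosen in each $G$, is *small* if its chromatic number is bounded by a constant. It is *large* if its chromatic number tends to infinity.

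We pass to subsequences without notice. Thus a set that is not small is large, and deleting a small set from a large set leaves a large set. If the vertices of a large set are given a constant number of labels, then some label occurs on a large subset. Every large set induces a bad sequence. By the choice of $\omega$, there is a constant $\tau$ such that

$$
\chi(S)\le\tau\quad\text{whenever }S\text{ contains no clique of size }\omega.\tag{5.1}
$$

In particular, $\chi(N(v))\le\tau$ for all $v$.

**LEMMA 5.2.** *Let $g$ and $n$ be constants. Let $n\cdot g!$ integer-valued functions be defined on a large set $U$, and let the chromatic numbers of their level sets be bounded by a constant. Then there are large subsets $U_1,\dots,U_g$ of $U$ such that $n$ of the functions satisfy $f(z)<f(z')$ whenever $z\in U_i$, $z'\in U_j$, and $i<j$.*

*Proof.* Consider one function $f$ and two large sets $A$ and $B$. Let $\theta$ be the least number such that the part of $A$ or of $B$ on which $f\le\theta$ has chromatic number at least $\frac13\min(\chi(A),\chi(B))$. Say this happens in $A$. Then this part of $A$ is large, and so is the part of $B$ on which $f>\theta$.

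Start with $g$ copies of $U$, and shrink them in this way for each function and each pair of copies. Now each function orders the $g$ sets linearly, and $n$ of these orders coincide. ∎

The next lemma will be our source of parity. Its proof adapts the gradings and square edges of Chudnovsky, Scott, Seymour, and Spirkl (2020).

**LEMMA 5.3.** *Let $S$ be a large set, and let $T$ be a linearly ordered set of vertices disjoint from $S$. Suppose that each $z$ in $S$ has a neighbor in $T$, and let $p(z)$ be its first such neighbor. Let $\mathcal Y$ be a family of nonempty sets such that every large subset of $S$ contains a member of $\mathcal Y$. For each $Y$ in $\mathcal Y$ and each $y$ in $Y$, let $Z(Y,y)$ be a subset of $Y$ that includes $y$, with $\chi(N(Z(Y,y)))$ bounded by a constant.*

*Then there are a member $Y\subseteq S$ of $\mathcal Y$, a vertex $y$ in $Y$, and adjacent vertices $u,v$ in $S-Y$ such that*

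1. *$p(u)$ is not adjacent to $v$, and $p(v)$ is not adjacent to $u$;*
2. *$p(u)$ and $p(v)$ precede $p(z)$ for all $z$ in $Y$, and so they have no neighbors in $Y$;*
3. *$v$ has a neighbor in $Z(Y,y)$, and $u$ has none.*

*Proof.* Each level set of $p$ is $\tau$-colorable. Shrinking $S$, we may therefore assume that these level sets are stable. Call $y$ *active* if it minimizes $p$ over some member of $\mathcal Y$ contained in $S$. The set of inactive vertices contains no member of $\mathcal Y$, and so the set of active vertices is large.

Let $H$ be the graph on the active vertices formed by the edges $uv$ that satisfy (1). Consider a clique of active vertices that contains no edge of $H$. If $v$ maximizes $p$ over this clique, then $p(v)$ is adjacent to the whole clique, which therefore has fewer than $\omega$ vertices. By (5.1), every stable set of $H$ is $\tau$-colorable in $G$. Hence $\chi(H)$ tends to infinity.

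Take a component of $H$ with the largest chromatic number, and delete the stable set of its vertices that maximize $p$. Let $D$ be a component of the remaining graph with the largest chromatic number. Some deleted vertex $y$ has a neighbor in $D$. Let $Y$ witness that $y$ is active; then (2) holds for all $u,v$ in $D$. The set $D$ meets $N(Z(Y,y))$ but, being large, is not contained in it. So some edge of $H$ inside $D$ satisfies (3). ∎

## 6. TOWERS

Write

$$
m^*=12\cdot8^{17}\cdot18!\cdot(2k+15),\qquad R=4m^*+2 .
$$

Call two vertices *remote* if their distance exceeds $R$. Two paths of length at most $2m^*$ that start at remote vertices are anticomplete and have no common neighbor.

**THEOREM 6.1.** *In no bad sequence are all balls of radius $3R+12$ small.*

Throughout this section we assume that they are small, and we look for a double wheel. We need two auxiliary results.

**LEMMA 6.2.** *Let $S$ be a large set. For each $z$ in $S$, let $t(z)$ and $t'(z)$ be neighbors of $z$ outside $S$. Then there are $z_0,z_1,z'$ in $S$ and induced paths $P_0,P_1$ such that, for $i=0,1$,*

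1. *$P_i$ joins $t(z_i)$ to $t'(z')$, has its interior in $S$, and has length congruent to $i$ modulo two;*
2. *$z_i$ is remote from $z'$.*

*Furthermore, the three vertices and the two paths lie in one ball of radius $2R+12$.*

*Proof.* Apply Lemma 5.3 with $T=t(S)$ in any order and with $Z(Y,y)=Y$. Let $\mathcal Y$ consist of the connected sets $Y$ having a vertex from which the largest distance to a vertex of $Y$ is exactly $2R+8$. A large set has a component that lies in no ball of this radius, and so it contains a member of $\mathcal Y$.

Let $Y,u,v$ be as in the lemma. Some $z'$ in $Y$ is at distance at least $R+4$ from $v$. Let $Q$ be a shortest path from $v$ to $t'(z')$ with its interior in $Y$. Then $p(v)\,Q$ and $p(u)\,u\,Q$ are induced paths whose lengths differ by one. Choose $z_0$ and $z_1$ so that $t$ maps them to the first vertices of the even and the odd path, respectively. Both are within distance three of $v$, and the remaining assertions follow. ∎

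We call this configuration a *switch*. The vertices that are not remote from all vertices of a switch form a small set.

An *$(m,h)$-tower over $U$* consists of pairwise disjoint sets $L_0=U,L_1,\dots,L_s$, called *levels*, and $A_1,\dots,A_m$, called *hubs*, with the following properties.

(T1) We have $s>h+2m$ and $|L_s|=1$. For $i<s$, each vertex of $L_i$ has a neighbor in $L_{i+1}$. Distinct levels that are not consecutive are anticomplete.

(T2) The hubs are connected and pairwise anticomplete. Each vertex of $L_{h+2j-1}$ has a neighbor in $A_j$, and no vertex of any other level does.

(T3) Each vertex of $L_i$ is at distance at least $\min(i,h)$ from $U$. Each vertex of a hub is at distance at least $h$ from $U$.

Towers will be built by repeated breadth-first search in thickened sets, a device reminiscent of Klein, Plotkin, and Rao (1993).

**LEMMA 6.3.** *If $h+2m\le2m^*$, then every large set $U$ has a large subset over which there is an $(m,h)$-tower.*

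*Proof.* We use induction on $m$, for all bad sequences satisfying the assumption of this section. For $m=0$, take a component of $G$ that meets $U$ in a large set, and classify its vertices by their distance from a fixed vertex. The vertices of $U$ at some distance $s$ have at least half the chromatic number of that set. They form $L_0$, and the vertices at distance $s-i$ form $L_i$ for $i\ge1$. Since balls of radius $h$ are small, $s>h$.

Now we construct an $(m+1,h)$-tower from $(m,h+2)$-towers. Let $\sigma$ be a constant that bounds the chromatic numbers of balls of radius $h+1$. Let $g$ be the number of edges of $W_k$, and write $M=2g\sigma^{h+1}$. Set $G_0=G$ and $U_0=U$. For $i=1,\dots,M$, take an $(m,h+2)$-tower in $G_{i-1}$ over a large subset $U_i$ of $U_{i-1}$. Let $G_i$ be induced by all vertices of $G$ within distance $h$ of $U_i$.

Let $B_i$ be the union of the levels $L_{h+2},\dots,L_s$ of the $i$th tower; this set is connected. A path of length at most $h+1$ from $U_i$ to a vertex of $G_{i-1}$ lies entirely in $G_{i-1}$. So the $i$th tower satisfies (T3) with distances measured in $G$. In particular, $B_i$ and the hubs of the $i$th tower are anticomplete to $G_i$, which contains all the later towers.

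For each $z$ in $U_M$ and each $i$, fix a path of length $h+1$ that starts at $z$ and climbs through the levels of the $i$th tower. Call it the *$i$-leg* of $z$, and call its last vertex the *$i$-tip*. The $i$-tip has a neighbor in $B_i$. All legs are disjoint from all the sets $B_j$. The only other edges possible between legs and these sets join an $i$-tip to some $B_j$ with $j>i$. Let $U'$ be a large subset of $U_M$ on which the set of pairs $(i,j)$ with such an edge is the same for all $z$.

*Case 1: There is such a pair $(i,j)$.* In the $i$th tower, shrink the levels $L_0,\dots,L_{h+1}$ to the vertices on the $i$-legs of $U'$. Add $B_j$ as the first hub. The result is an $(m+1,h)$-tower over $U'$.

*Case 2: There is no such pair.* We shall find a double wheel, contrary to assumption.

For each $z$ in $U'$, color the ball of radius $h+1$ around $z$ with $\sigma$ colors. At least $2g$ legs of $z$ receive the same sequence of colors. Shrinking $U'$, we may assume that these legs have the same subscripts for all $z$, and we use only these subscripts. Legs are shortest paths from $z$. Hence any union of these legs of $z$ induces a bipartite graph, with all the tips on one side.

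Choose pairwise remote vertices $z_y$ in $U'$, one for each vertex $y$ of $W_k$. Give each edge $yy'$ two subscripts $i,i'$ of its own. Taking the edges in turn, we join the $i$-tip of $z_y$ to the $i'$-tip of $z_{y'}$ as follows.

Let $S$ consist of the vertices of $U'$ that are remote from all the chosen vertices and from all the switches used so far. For each $z$ in $S$, fix an induced path between the $i$-tips of $z_y$ and $z$ with its interior in $B_i$. Shrink $S$ so that these paths all have the same parity. Apply Lemma 6.2, with $t(z)$ and $t'(z)$ the second vertices of the $i$-leg and the $i'$-leg of $z$.

For $\epsilon=0$ or $1$, follow the fixed path to the $i$-tip of $z_\epsilon$, descend its leg to $t(z_\epsilon)$, and follow $P_\epsilon$. Then climb the $i'$-leg of $z'$ and continue by an induced path through $B_{i'}$ to the $i'$-tip of $z_{y'}$. The two choices give induced paths of different parities. Keep the odd one if $yy'$ is twisted, and the even one otherwise.

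The interiors of these $g$ paths are pairwise anticomplete. Let $D_y$ be the union of the two or three legs used at $z_y$. The only edges between $D_y$ and the interiors of the paths are the end edges of the paths that start in $D_y$. Adding these end edges to $D_y$ gives a connected bipartite graph with two or three distinguished vertices of degree one.

This graph has an induced tree whose leaves are the distinguished vertices. To see this, take a shortest path between two of them and, if there is a third, a shortest path from it to the first path. If the second path arrives through a vertex with several neighbors on the first, then the two extreme neighbors are nonadjacent, and we delete the vertices between them.

Replace each $D_y$ by this tree. Since all paths between tips in $D_y$ are even, we obtain an induced double wheel. ∎

*Proof of Theorem 6.1.* Take an $(m^*,0)$-tower over a large set $U$. For each $z$ in $U$, fix a path of length $2m^*$ that starts at $z$ and climbs through the levels; call it the *column* of $z$. A *wire* in a hub is an induced path that joins the vertices of two columns at the level of the hub and has its interior in the hub. It *avoids* a column if its interior is anticomplete to that column.

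Number the vertices of each hub so that every initial segment is connected. For each hub, consider the function that assigns to $z$ the number of the first vertex with a neighbor in the column of $z$. Its level sets lie in small balls. By Lemma 5.2, there are large sets $U_0,\dots,U_{17}$ and $m^*/18!$ hubs with the following property. In each of these hubs and for each $i$, some initial segment $A^{(i)}$ has a neighbor in every column of $U_0\cup\dots\cup U_i$ and in no column of a later set. Discard the other hubs.

Choose four pairwise remote vertices in $U_0$, and call their columns *principal*. Retain in $U_1,\dots,U_{17}$ only the vertices remote from all four. For each $z$ in $U_i$ with $i\ge1$ and each hub, take a shortest wire through $A^{(i)}$ from the column of $z$ to a principal column. It avoids the other three principal columns.

Record which principal column this wire reaches, and its parity; there are eight possibilities. Shrink the sets so that the record depends only on $i$ and the hub. Then retain $12(2k+15)$ hubs for which it depends only on $i$. Five of the seventeen sets reach the same principal column $C$. Rename them $U_1,\dots,U_5$, keeping their order.

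In each hub, take shortest wires through $A^{(0)}$ from $C$ to the other three principal columns, and name these columns $C_1,C_2,C_3$ in order of nondecreasing wire length. The wire to $C_l$ then avoids $C_{l'}$ whenever $l<l'$. Retain $2k+15$ hubs in which the naming is the same and the wires to $C_2$ have the same parity. Renumber these hubs $1,\dots,2k+15$ from the bottom up.

Let $C_0$ be the column of a vertex in $U_1$. In each of $U_2,\dots,U_5$ choose a switch, with $t(z)=t'(z)$ the second vertex of the column of $z$. We can make the four switches and the vertex in $U_1$ pairwise remote.

Given two hubs, a switch provides a detour for the part of $C$ between their levels. Of the columns of $z_1$ and $z'$, consider one whose wire to $C$ in the lower hub is shortest. This wire avoids the other column. Leave $C$ by this wire, descend to level one, and follow the odd path $P_1$. Then climb the other column and return to $C$ by its wire in the upper hub. The two wires have the same parity. Hence the detour is an induced path whose parity differs from that of the part of $C$ it bypasses.

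Now select wires and detours according to the following table.

| Hubs | Use | Vertices of $W_k$ |
|---|---|---|
| $1$ | wire from $C$ to $C_3$ | |
| $2i$ $(i=1,\dots,k)$ | wire from $C$ to $C_0$ | $r_{2i-1}$ on $C$, $p_i$ on $C_0$ |
| $2i+1$ $(i=1,\dots,k)$ | wire from $C$ to $C_2$ | $r_{2i}$ on $C$, $q_i$ on $C_2$ |
| $2k+2$ | wire from $C$ to $C_1$ | |
| $2k+3$ | wire from $C$ to $C_0$ | |
| $2k+4,\ 2k+5$ | detour from $U_2$ | |
| $2k+6$ | wire from $C$ to $C_1$ | $p_{k+1}$ on $C$, $u$ on $C_1$ |
| $2k+7,\ 2k+8$ | detour from $U_3$ | |
| $2k+9$ | wire from $C$ to $C_1$ | $v$ on $C$ |
| $2k+10,\ 2k+11$ | detour from $U_4$ | |
| $2k+12$ | wire from $C$ to $C_2$ | $w$ on $C$ |
| $2k+13,\ 2k+14$ | detour from $U_5$ | |
| $2k+15$ | wire from $C$ to $C_3$ | |

Of each of $C,C_0,C_1,C_2,C_3$, keep only the part between its first and last wire. Delete also the vertices of $C$ strictly between the levels of hubs $2k+2$ and $2k+3$.

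Each wire avoids all the other columns that are present at its level. Indeed, $C_1$ is absent at the wires to $C_2$, and both are absent at the wires to $C_3$. The column $C_0$ and the columns of the earlier detours end below the wires of each detour. All remaining cases are covered by the choice of the wires.

Thus, whichever detours we substitute for the corresponding parts of $C$, we obtain an induced subdivision of $W_k$ with all threads of length at least two. The detours let us prescribe the parities of the threads of

$$
p_kp_{k+1},\qquad p_{k+1}v,\qquad vw,\qquad wr_1 .
$$

The remaining edges form a connected spanning subgraph of $W_k$ whose cycles use no twisted edge. The corresponding cycles of $G$ are even, because all the wires to $C_0$ have one parity and so do all the wires to $C_2$. Hence some choice of detours gives a double wheel, a contradiction. ∎

## 7. INCREASING THE RADIUS

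Theorem 5.1 follows at once from Theorem 6.1 and the next result. An analogue without conditions on parity is due to Chudnovsky, Scott, and Seymour (2021).

**THEOREM 7.1.** *Let $\rho\ge3$. If some bad sequence has small balls of radius $\rho-1$, then some bad sequence has small balls of radius $\rho$.*

*Proof.* Consider a bad sequence with small balls of radius $\rho-1$, and suppose that the conclusion fails. Then every large set $S$ has a vertex $c$ whose ball of radius $\rho$ in $G[S]$ is large. Since $N(c)$ is $\tau$-colorable, there are a stable subset $X$ of $N(c)\cap S$ and a large subset of $S$ whose vertices are at distance exactly $\rho$ from $c$ and exactly $\rho-1$ from $X$.

Repeat this step inside the new large set. We obtain any constant number of pairwise anticomplete stars $\{c_j\}\cup X_j$, and a large set $U$ whose vertices are at distance $\rho$ from each $c_j$ and $\rho-1$ from each $X_j$.

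Order each $X_j$. For $z$ in $U$, let $f_j(z)$ be the *last* vertex of $X_j$ at distance $\rho-1$ from $z$. Let the *$j$-leg* of $z$ be a shortest path from $z$ to $f_j(z)$, followed by $c_j$. Only the first two vertices of a leg can have neighbors in $U$, and only its vertex $f_j(z)$ is adjacent to the center of a star.

By Lemma 5.2, we can retain one star for each vertex of $W_k$ and find large subsets $U_1,\dots,U_g$ of $U$, one for each edge, on which the retained functions $f_j$ increase from each set to the next. Taking the edges in this order, we shall join the two corresponding centers by an induced path of bounded length and prescribed parity.

Let the current edge correspond to $U_e$ and to the centers $c_i$ and $c_j$. Let $S$ consist of the vertices of $U_e$ at distance at least $\rho$ from all the earlier paths; this set is large. Each interior vertex of the new path will either be within distance $\rho-2$ of $S$, or have the form $f_i(z)$ or $f_j(z)$ with $z$ in $S$.

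This makes the interiors of different paths anticomplete. Vertices of the first kind are at distance at least two from the earlier paths. A vertex of the second kind differs from the earlier vertices of its kind and is not adjacent to them. It is also at distance at least $\rho$ from $U_1\cup\dots\cup U_{e-1}$, by the definition of $f_i$ and $f_j$, and so it is not adjacent to an earlier vertex of the first kind. Hence the paths will form an induced double wheel, and it remains only to construct the new one.

Let $T$ be the set of second vertices of the $i$-legs of $S$. For $t$ in $T$, let $\mu(t)$ be the last vertex of $X_j$ within distance $\rho-2$ of $t$, if there is one. Order $T$ by nondecreasing $\mu$, starting with the vertices on which $\mu$ is undefined.

Let $N_0$ be a constant greater than the chromatic number of every union of $2\rho+4$ balls of radius $\rho-1$. Let $\mathcal Y$ consist of the subsets $Y$ of $S$ with $\chi(Y)\ge N_0$ that have a vertex $c(Y)$ within distance $\rho$, in $G[Y]$, of all vertices of $Y$. Let $Z(Y,y)$ consist of the ball of radius $\rho-2$ around $c(Y)$ in $G[Y]$ and a shortest path from $c(Y)$ to $y$ in $G[Y]$. The neighbors of this set lie in three balls of radius $\rho-1$. So Lemma 5.3 applies; let $Y,y,u,v$ be as it provides.

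Let $P_u$ be the path that goes from $u$ to $p(u)$ and then follows the $i$-leg of a vertex of $S$ to $c_i$. Define $P_v$ in the same way. Choose $z$ in $Y$ at distance at least $\rho$ from $P_u\cup P_v$, and from $\mu(p(u))$ and $\mu(p(v))$ where these are defined. Add to $Z(Y,y)$ a shortest path from $c(Y)$ to $z$ in $G[Y]$. The added vertices are within distance one of $z$. Hence the resulting connected set $Z$ has a neighbor of $v$ and is anticomplete to $(P_u\cup P_v)-\{v\}$.

We claim that the $j$-leg of $z$ is anticomplete to $P_u\cup P_v$. This is clear for all its vertices except $f_j(z)$. Suppose that $f_j(z)$ has a neighbor on $P_u$. This neighbor is neither $u$ nor a vertex of the $i$th star, and so $f_j(z)$ is within distance $\rho-2$ of $p(u)$. Since $p(u)$ precedes $p(z)$, we have

$$
f_j(z)\le\mu(p(u))\le\mu(p(z))\le f_j(z).
$$

So $\mu(p(u))$ is at distance $\rho-1$ from $z$, contradicting the choice of $z$. The same argument applies to $P_v$.

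Let $Q$ be a shortest path from $v$ to $c_j$ through $Z$ and the $j$-leg of $z$. Then $P_v\cup Q$ and $P_u\cup Q$ induce paths from $c_i$ to $c_j$. Their lengths are at most $4\rho+2$ and differ by one, and their interior vertices are of the two kinds described above. One of them has the prescribed parity. ∎

## 8. PROOF OF THE MAIN THEOREM

*Proof of Theorem 1.1.* Fix $K$ and use induction on $\omega$; the case $\omega=1$ is trivial. Let $\mathcal G$ be the class of graphs with clique number at most $\omega$ in which no facet has more than $K$ distinct nonzero coefficients. By Lemma 2.1, $\mathcal G$ is closed under taking induced subgraphs. By the induction hypothesis, there is a $\tau$ such that all neighborhoods in graphs of $\mathcal G$ are $\tau$-colorable. By Theorem 4.1, no graph in $\mathcal G$ contains an induced double wheel of order $2K+2$.

Let $\beta$ be any positive integer. By Theorem 5.1, every graph in $\mathcal G$ with sufficiently large chromatic number has a vertex $c$ such that the set of vertices at distance two from $c$ has chromatic number greater than $\tau\beta$. Color $N(c)$ with $\tau$ colors. For some color class $X$, the pair $(c,X)$ is a star over a set with chromatic number greater than $\beta$.

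Repeating this argument inside that set, we see that for every $n$, every graph in $\mathcal G$ with sufficiently large chromatic number contains a nest of length $n$. By Theorem 3.1, the lengths of nests in $\mathcal G$ are bounded. Hence so are the chromatic numbers. ∎

Complete graphs show that the bound in Theorem 1.1 must depend on the clique number. The theorem has no converse, since double wheels are triangle-free and 3-colorable.

In the language of Chvátal, Cook, and Hartmann, Corollary 1.2 says that at least one round of cutting planes must be added to (1.1) whenever the chromatic number is large enough compared to the clique number. Whether, for fixed clique number, the number of rounds must tend to infinity with the chromatic number is a question that we leave open.

## REFERENCES

Alon, N. 1996. Independence numbers of locally sparse graphs and a Ramsey type problem, *Random Structures Algorithms* 9:271–278.

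Chudnovsky, M., Cook, L., Davies, J., Oum, S., and Tan, J. 2024. Colouring t-perfect graphs, arXiv:2412.17735.

Chudnovsky, M., Scott, A., and Seymour, P. 2021. Induced subgraphs of graphs with large chromatic number. V. Chandeliers and strings, *J. Combin. Theory Ser. B* 150:195–243.

Chudnovsky, M., Scott, A., Seymour, P., and Spirkl, S. 2020. Induced subgraphs of graphs with large chromatic number. VIII. Long odd holes, *J. Combin. Theory Ser. B* 140:84–97.

Chvátal, V. 1975. On certain polytopes associated with graphs, *J. Combin. Theory Ser. B* 18:138–154.

Chvátal, V., Cook, W., and Hartmann, M. 1989. On cutting-plane proofs in combinatorial optimization, *Linear Algebra Appl.* 114/115:455–499.

Edmonds, J. 1965. Maximum matching and a polyhedron with 0,1-vertices, *J. Res. Nat. Bur. Standards* 69B:125–130.

Klein, P., Plotkin, S. A., and Rao, S. 1993. Excluded minors, network decomposition, and multicommodity flow, in *Proc. 25th ACM Symposium on Theory of Computing*, pp. 682–690.

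Nemhauser, G. L. and Trotter, Jr., L. E. 1974. Properties of vertex packing and independence system polyhedra, *Math. Programming* 6:48–61.

Novaković, M. and Weltge, S. 2026. Coloring t-perfect graphs with fewer colors, arXiv:2607.05961.

*On the coarse Hadwiger conjecture and Scott's conjecture*, preprint, arXiv:2612.40211.

Padberg, M. W. 1973. On the facial structure of set packing polyhedra, *Math. Programming* 5:199–215.

Scott, A. D. 1997. Induced trees in graphs of large chromatic number, *J. Graph Theory* 24:297–311.

Wagler, A. K. 2002. Rank-perfect and weakly rank-perfect graphs, *Math. Methods Oper. Res.* 56:127–149.

Wagler, A. K. 2004. Antiwebs are rank-perfect, *4OR* 2:149–152.

Wolsey, L. A. 1976. Further facet generating procedures for vertex packing polytopes, *Math. Programming* 11:158–163.
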